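\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Ct}{\ensuremath{\mathrm{C}^2}}
\newcommand{\CL}{\ensuremath{\mathrm{C}^2(\mathrm{LID})}}
\newcommand{\ZOIQ}{\ensuremath{\mathcal{ZOIQ}}}
\newcommand{\rul}{\leftarrow}
\newcommand{\defin}[1]{\left\{\begin{array}{l}#1\end{array}\right\}}
\newcommand{\Ptr}{\mathit{Ptr}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\str}{\operatorname{str}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rat}{\mathbb{Q}}

\begin{document}
\title{\CL: A Decidable Two-Variable Logic with Counting and Linear Inductive Definitions of Unary Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The logic FO(ID) adds rule-based inductive definitions to first-order logic, and its decidable fragments are candidates for combining description logics with rules. We study \CL, the extension of two-variable logic with counting by any number of positive, linear, two-variable definitions of unary predicates. We prove that satisfiability and finite satisfiability are both decidable for this logic, in nondeterministic triply exponential time. Consequently, both problems are decidable for the description logic \ZOIQ, and finite satisfiability is decidable for two-variable logic with counting over any number of forests or successor relations. Decidability is lost if one rule may have two recursive atoms, or if recursion may pass through negation. The main tool is a linear differential equation, which bounds the size of a smallest finite model.
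\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with decidable fragments of FO(ID), the extension of first-order logic with inductive definitions \cite{DT08}. We first explain why such fragments are wanted, and why a very natural candidate has been hard to analyse.

Description logics express constraints on an open domain, whereas rule languages express recursion. FO(ID) combines the two by reading a set of rules as a definition \cite{VD09}. Hou, Wittocx and Denecker \cite{HWD12} gave a sequent calculus for its propositional fragment. As a long-term aim they proposed to find decidable first-order fragments, with description logics as the intended application.

The natural first-order basis for such a fragment is \Ct, two-variable logic with counting quantifiers. It is decidable \cite{GOR97,PST00,PH05}, and it covers inverse roles, number restrictions and nominals together. The most basic notion that it lacks is reachability. Figure~\ref{fig:ex} shows a typical definition of this kind. It is \emph{linear}: each rule uses the defined concept at most once.

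\begin{figure}
The supplied stations of a network are defined by induction:
\begin{itemize}
\item $x$ is supplied if $x$ has at least two generators;
\item $x$ is supplied if a working line joins $x$ to a supplied station $y$.
\end{itemize}
\caption{A linear definition with two variables and counting}\label{fig:ex}
\end{figure}

The two standard methods do not apply to \Ct\ with such definitions. Tree automata need tree-like models, which this logic need not have. Integer programming determines how often each local configuration occurs, but it does not see whether the configurations are connected. One can try to restore connectivity by exchanging edges. However, several definitions may use the same edges, and a repair for one of them can break another.

This difficulty lies behind two questions that, to our knowledge, have remained open. The first is whether satisfiability is decidable for \ZOIQ, the description logic with regular role expressions, nominals, inverses and number restrictions. It is decidable when any one of the last three features is removed \cite{CEO09}. The second is whether finite satisfiability is decidable for \Ct\ over three or more forests. It is decidable for two \cite{CW16}.

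We answer both questions, and our method is to count models. For a fixed way of joining local configurations, a determinant is $1$ if all derivations are well-founded and $0$ otherwise. The sum of these determinants over all ways of joining is a formal Gaussian integral in finitely many variables. Its generating function therefore satisfies a computable differential equation, which tells us where the first non-zero coefficient can occur. A separate combinatorial argument reduces infinite models to finite ones.

Our contributions are the following.
\begin{enumerate}
\item We prove that satisfiability and finite satisfiability are decidable for \CL, the Boolean combinations of \Ct-sentences and positive linear two-variable definitions of unary predicates. This includes the two problems above.
\item We show that both problems are in 3-NEXPTIME, and that a finitely satisfiable sentence has a model of at most triply exponential size.
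\item We show that neither linearity nor positivity can be dropped.
\end{enumerate}

Section~\ref{sec:prel} presents the logic. Section~\ref{sec:wiring} translates it into a combinatorial problem, which is solved in Section~\ref{sec:main}. Section~\ref{sec:compl} contains the complexity bounds, and Section~\ref{sec:concl} discusses related and further work.

\section{Preliminaries}\label{sec:prel}

\subsection{Syntax}

Vocabularies consist of unary and binary predicates. A \Ct-formula is a first-order formula with equality that uses only the variables $x,y$ and may use the quantifiers $\exists^{\geq m}$, $\exists^{\leq m}$ and $\exists^{=m}$, with $m$ written in binary. Constants can be represented by unary predicates with exactly one instance.

\begin{definition}
A \emph{linear definition} $D$ is a finite set of rules of the forms
\[
\forall x\,(P(x)\rul\varphi(x))\qquad\text{and}\qquad
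\forall x\,(P(x)\rul\exists y\,(\varphi(x,y)\land P'(y))).
\]
The predicates in the heads are the \emph{defined} predicates of $D$. The predicate $P'$ is one of them, and $\varphi$ is a \Ct-formula in which none of them occurs. A \emph{\CL-sentence} is a Boolean combination of \Ct-sentences and linear definitions.
\end{definition}

We omit the outer quantifier of a rule. A predicate defined in one definition may occur without restriction in the rest of the sentence, including the formulas $\varphi$ of other definitions. In particular, stratified negation is available by writing one definition for each stratum.

\subsection{Semantics}

In FO(ID), a structure satisfies a definition if its defined predicates form the two-valued well-founded model determined by the other predicates \cite{DT08}. Linear definitions are positive. For them, this means that the defined predicates are the least sets closed under the rules. A sequent $\Gamma\rightarrow\Delta$ of \CL-sentences is valid exactly when the \CL-sentence $\bigwedge\Gamma\land\neg\bigvee\Delta$ is unsatisfiable.

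\begin{example}
State in \Ct\ that $f$ and $g$ are permutations and that $O$ is a singleton. Then
\[
\defin{P(x)\rul O(x)\\ P(x)\rul\exists y\,(f(x,y)\land P'(y))\\ P'(x)\rul\exists y\,(g(x,y)\land P(y))}\land\forall x\,P(x)
\]
says that $g\circ f$ is a single finite cycle. Require the same of $f$ and of $g$. Comparing signs shows that the domain has odd size, and $g=f$ gives a model of each odd size. Thus definitions that share edges can interact globally.
\end{example}

\subsection{Where decidability breaks}

Bonatti and Peron \cite{BP04} proved that general fixpoints are undecidable in the presence of inverses, nominals and counting. The next proposition adapts this result to our rule format.

\begin{proposition}\label{prop:undec}
Satisfiability and finite satisfiability become undecidable if a definition may also contain either (a) one rule $P(x)\rul A(x)\land B(x)$, or (b) rules of the form $P(x)\rul\neg A(x)$, where $A$ and $B$ are among its defined predicates.
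\end{proposition}

\begin{proof}
In \CL\ we can say that $S$ is the successor relation of a finite chain $0,\dots,n-1$. We can also say that $V$ is a bijection from an initial segment onto a final segment $\{w,\dots,n-1\}$ with $w\geq1$. The conditions $x=0$ and $x=w$ are definable in \Ct. Add the definition
\[
\left\{\begin{array}{ll}
P(x)\rul A(x)\land B(x)\quad & B(x)\rul\exists y\,(V(x,y)\land A'(y))\\
A(x)\rul x=0 & A(x)\rul\exists y\,(S(y,x)\land P(y))\\
A'(x)\rul x=w & A'(x)\rul\exists y\,(S(y,x)\land P'(y))\\
& P'(x)\rul\exists y\,(V(y,x)\land P(y))
\end{array}\right\}
\]
and require $P$ to hold on the domain of $V$. For $i>0$, the atom $P(i)$ is derived after $P(i-1)$. If $V(j)=V(i)-1$, it is also derived after $P(j)$, so $j<i$. Hence $V(i)=i+w$. Conversely, this shift meets the requirement.

Mark $0$ and no other element below $w$, let $V$ preserve and reflect marks, and require the first element outside the domain of $V$ to be marked. The models are then the finite rectangular grids, listed row by row with the left column marked. On such grids a two-variable sentence can describe a halting computation of a given Turing machine. This proves (a).

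For (b), replace the first rule by $P(x)\rul\neg N(x)$, $N(x)\rul\neg A(x)$ and $N(x)\rul\neg B(x)$. In a well-founded induction, $P(i)$ still becomes true only after $A(i)$ and $B(i)$. For the shift, $P$ is derived true on the domain of $V$ and false elsewhere, so the well-founded model is two-valued.\qed
\end{proof}

\section{Wiring systems: A combinatorial form of \CL}\label{sec:wiring}

In this section we reduce satisfiability to the problem of joining tiles so that no signal travels forever.

\begin{definition}
A \emph{wiring system} consists of a finite set $C$ of \emph{colours} with an involution $c\mapsto\bar c$, a finite non-empty set $Q$ of \emph{lanes}, and a finite set $T$ of \emph{tiles}, some of which are \emph{roots}. A tile $t$ has a finite set $\Pi_t$ of coloured \emph{ports} and a partial map $\rho_t$ from $\Pi_t\times Q$ to itself.

An \emph{assembly} is a set of copies of tiles, exactly one of them a root, with a set of \emph{edges}. The edges are disjoint pairs of ports with complementary colours $c,\bar c$. A port in no edge is \emph{open}.

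A \emph{signal} is a pair $(p,q)$ of a port and a lane, thought of as entering a tile. If $\rho_t(p,q)=(p',q')$ and $\{p',p''\}$ is an edge, the next signal is $(p'',q')$. Iterating gives the \emph{orbit} of the signal. A \emph{solution} is an assembly without open ports in which every orbit ends after finitely many steps.
\end{definition}

Assemblies may have loops and parallel edges, and they may be infinite.

\subsubsection{Pointers.}
Let $Q=\{1,\dots,r\}$, and consider a structure with binary predicates $\Ptr_{qq'}$ for $q,q'\in Q$. The \emph{nodes} of an element $a$ are the pairs $(a,q)$. There is a \emph{pointer} from $(a,q)$ to $(b,q')$ if $\Ptr_{qq'}(a,b)$ holds. The structure is \emph{terminating} if pointers cannot be followed forever.

We use the standard normal form of \Ct\ \cite{PH05,PH23}. From a \Ct-sentence $\psi$ one can compute, in polynomial time, a sentence
\begin{equation}\label{eq:nf}
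\forall x\,\alpha\ \land\ \forall x\forall y\,(x=y\lor\beta)\ \land\ \bigwedge_h\forall x\,\exists^{=m_h}y\,(x\neq y\land f_h(x,y)),
\end{equation}
where $\alpha,\beta$ are quantifier-free and the $f_h$ are binary predicates. It implies $\psi$, and every model of $\psi$ with more than $m=\sum_hm_h$ elements expands to a model of it. We say that $a$ \emph{sends a message} to $b\neq a$ if some $f_h(a,b)$ holds.

\begin{lemma}\label{lem:nf}
From a \CL-sentence $\Theta$ one can compute, in polynomial time, a sentence $\Theta^*$ of the form \eqref{eq:nf} with the following properties.
\begin{enumerate}
\item Every terminating model of $\Theta^*$ satisfies $\Theta$. Every model of $\Theta$ with more than $m$ elements expands to a terminating model of $\Theta^*$.
\item In models of $\Theta^*$, each node has at most one pointer. The formula $\beta$ forces a pointer between distinct elements to follow a message.
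\end{enumerate}
\end{lemma}

\begin{proof}
As in the definition introduction rule of \cite{HWD12}, make a copy of each definition with fresh defined predicates. Replace the definition in $\Theta$ by the statement that its defined predicates equal their copies. It remains to give the copies their intended values. Together they form one linear definition, with rules
\[
P_q(x)\rul\varphi_q(x),\qquad P_q(x)\rul\exists y\,(\varphi_{qq'}(x,y)\land P_{q'}(y))\qquad(q,q'\in Q).
\]
We may assume $Q\neq\emptyset$. Add these rules as material implications, the statement that each node has at most one pointer, and the universal closures of
\[
P_q(x)\supset\varphi_q(x)\lor\bigvee_{q'}\exists y\,\Ptr_{qq'}(x,y),\qquad
\Ptr_{qq'}(x,y)\supset\varphi_{qq'}(x,y)\land P_{q'}(y).
\]
In a terminating model, the $P_q$ are closed under the rules and all their instances are derivable, so they form the least fixpoint. Conversely, in the least fixpoint we can choose pointers along shortest derivations.

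Now pass to the form \eqref{eq:nf}. For each $q$, add a fresh predicate $f_h$ with $m_h=1$, and add the conjuncts $\Ptr_{qq'}(x,y)\supset f_h(x,y)$ to $\beta$.\qed
\end{proof}

\subsubsection{Bounding the degree.}
The \emph{1-type} of an element, or the \emph{2-type} of a pair of distinct elements, is the set of literals that it satisfies. Two distinct elements are \emph{adjacent} if one sends a message to the other. Otherwise their 2-type is \emph{silent}. Let $\ell$ be the number of 1-types, and put $k=(2m+2)\ell$ and $d_0=m+km+kr^2$.

\begin{lemma}\label{lem:degree}
If $\Theta^*$ has a terminating model, then it has one on the same domain with a non-empty set $K$ of at most $k$ elements such that:
\begin{enumerate}
\item each element outside $K$ is adjacent to at most $d_0$ elements outside $K$;
\item any two 1-types realized outside $K$, equal or not, are joined by a realized silent 2-type.
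\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ contain $2m+2$ elements of each 1-type, or all of them if there are fewer. Each element sends at most $m$ messages. Counting pairs inside $K$ gives the second claim, and these pairs will not be changed.

Call a message from $a$ to $b$ \emph{movable} if $a,b\notin K$, neither $b$ nor any member of $K$ sends a message to $a$, and no pointer from $a$ to $b$ lies on a pointer path starting in $K$. For the movable messages of $a$, choose distinct elements $b'\in K$ with the 1-types of the respective receivers $b$, to which $a$ sends nothing. There are enough of them, and each pair $(a,b')$ is silent. Exchange the 2-types of $(a,b)$ and $(a,b')$.

No pair takes part in two exchanges. The realized types and the numbers of $f_h$-successors are unchanged, so $\Theta^*$ still holds. Pointer paths starting in $K$ are unchanged. Any other path is unchanged until it is diverted into $K$. Thus the model is still terminating.

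An element $b\notin K$ sends at most $m$ messages. Any other neighbour outside $K$ either receives a message from $K$, or has a pointer to $b$ on a path starting in $K$. There are at most $km$ neighbours of the first kind. There are at most $kr$ such paths, each visiting each of the $r$ nodes of $b$ at most once. This gives the bound $d_0$.\qed
\end{proof}

\subsubsection{Frames.}
Take a model as in Lemma~\ref{lem:degree}. The \emph{height} of a node is the number of nodes of $K$ on its pointer path, which is at most $kr$. Give the elements outside $K$ \emph{tags} in $\{0,\dots,d_0^2\}$ so that elements at distance one or two in the adjacency graph outside $K$ have different tags. The \emph{label} of such an element consists of its 1-type, its tag and the heights of its nodes. Its \emph{star} consists of its label, its 2-types with the members of $K$, and a pair (2-type, label) for each neighbour outside $K$. An element outside $K$ is \emph{special} if it receives a message from $K$, and \emph{ordinary} otherwise.

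A \emph{frame} is a collection of data of this form, within these bounds. It consists of a structure on $K$ with heights, a set of ordinary stars, a list of at most $km$ special stars, and a silent 2-type for any two 1-types of stars. It must satisfy the following conditions.
\begin{itemize}
\item[(F1)] Each 2-type agrees with the 1-types at its ends. All 1-types satisfy $\alpha$, and all 2-types satisfy $\beta$ in both directions.
\item[(F2)] The labels of the neighbours in a star differ from each other and from its own label.
\item[(F3)] Each star has exactly $m_h$ $f_h$-successors. Ordinary stars receive no message from $K$. Each member of $K$ has exactly $m_h$ $f_h$-successors in $K$ and the list together.
\item[(F4)] Each node of a star has at most one pointer, and there is no pointer cycle among the star's own nodes. Heights never increase along pointers, and they decrease along pointers from nodes of $K$.
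\end{itemize}

A frame determines a wiring system with lanes $Q$. There is a tile for each ordinary star and for each entry of the list. If the star has label $\lambda$, each neighbour $(\tau,\lambda')$ gives a port of colour $(\lambda,\tau,\lambda')$. The complementary colour is $(\lambda',\tau^{-1},\lambda)$, where $\tau^{-1}$ is $\tau$ with $x$ and $y$ exchanged. To compute $\rho_t(p,q)$, follow the pointers from the star's node $q$. If they lead to node $q'$ of the neighbour at port $p'$, the value is $(p',q')$. If they end or lead into $K$, it is undefined.

Finally, there is one root, with a port for each entry of the list. The tile of that entry has an additional complementary port. These pairs of colours are used nowhere else, and signals entering these ports stop.

\begin{proposition}\label{prop:red}
$\Theta^*$ has a terminating model if and only if the wiring system of some frame has a solution. The same holds for finite models and finite solutions.
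\end{proposition}

\begin{proof}
A model as in Lemma~\ref{lem:degree} yields a frame, and its adjacency graph outside $K$, with the root attached, is a solution.

Conversely, given a solution, take $K$ and the non-root copies as the domain. Each entry of the list has exactly one copy. By (F2), there are no loops or parallel edges among the non-root copies. Give each joined pair the 2-type of its edge, and each unjoined pair a silent 2-type of the frame. The frame also prescribes all 2-types that involve $K$. By (F1) and (F3), this is a model of $\Theta^*$.

By (F4), an infinite pointer path would eventually avoid $K$, and would move to another element infinitely often. It would therefore give an infinite orbit.\qed
\end{proof}

\section{Main results}\label{sec:main}

We now decide whether a wiring system $\W$ has a finite solution, and then whether it has any solution. The results for \CL\ follow at the end of the section.

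\subsection{Finite solutions}\label{sec:fin}

For a finite set $X$, let $\Lambda(X)$ be the exterior algebra of $\Rat^X$, graded by the parity of the degree. All tensor products are graded, so that exchanging two odd factors changes the sign. The \emph{supertrace} $\str$ of an endomorphism is the trace of its even diagonal block minus that of its odd diagonal block. A partial map $g$ on $X$ acts linearly on $\Rat^X$, with undefined values read as $0$. It induces an endomorphism $\Lambda(g)$ of $\Lambda(X)$.

\begin{lemma}\label{lem:det}
$\str\Lambda(g)$ is $1$ if $g$ has no cycle, and $0$ otherwise.
\end{lemma}

\begin{proof}
We have $\str\Lambda(g)=\sum_j(-1)^j\operatorname{tr}\Lambda^j(g)=\det(1-g)$. Without cycles, $g$ is nilpotent. The sum of the elements of a cycle is a fixed vector of $g$.\qed
\end{proof}

Put $H=\Lambda(Q)$, and let $U$ be the direct sum of one copy of $\End(H)$ for each colour. Write $e_c$ for the copy of $e$ in the summand $c$. Define
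\[
\langle e_c,e'_{c'}\rangle=\begin{cases}\str(ee')&\text{if }c'=\bar c,\\0&\text{otherwise.}\end{cases}
\]
This form is non-degenerate. It is symmetric on the even part of $U$ and antisymmetric on the odd part, and the two parts are orthogonal. The matrix units give bases $x_1,\dots,x_N$ and $\xi_1,\dots,\xi_N$ of these parts, where $N=|C|\,4^{|Q|}/2$.

Let $R$ be the polynomial algebra over $\Rat$ in the commuting variables $x_i$ and the anticommuting variables $\xi_i$. The formal Gaussian integral is the linear map $E:R\to\Rat$ given, for homogeneous $u_1,\dots,u_n\in U$, by Wick's formula
\begin{equation}\label{eq:wick}
E(u_1\cdots u_n)=\sum_\mu\varepsilon_\mu\prod_{\{i<j\}\in\mu}\langle u_i,u_j\rangle .
\end{equation}
Here $\mu$ ranges over the perfect matchings of $\{1,\dots,n\}$, and $\varepsilon_\mu$ is the sign incurred by moving each $u_j$ directly behind its partner $u_i$. The symmetries of the form make $E$ well defined.

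Order the ports of each tile. For a tile $t$ with $j$ ports we have $\Lambda(\Pi_t\times Q)=H^{\otimes j}$, so $\Lambda(\rho_t)$ is an even element of $\End(H)^{\otimes j}$. Place each factor in the summand of $U$ given by the colour of its port, and multiply. This defines an even element $v_t\in R$.

\begin{lemma}\label{lem:count}
Let $t_0$ be a root and let $t_1,\dots,t_n$ be non-root tiles. Then $E(v_{t_0}\cdots v_{t_n})$ is the number of edge sets that turn disjoint copies of $t_0,\dots,t_n$ into a solution.
\end{lemma}

\begin{proof}
Let $\Pi$ be the ordered set of all ports of these copies, and let $\rho$ be the union of their maps $\rho_{t_i}$. Then $\Lambda(\rho)=\bigotimes_i\Lambda(\rho_{t_i})$. Consider the contribution of a perfect matching $\mu$ of $\Pi$ to \eqref{eq:wick}. It is zero unless $\mu$ joins complementary colours, so assume that it does.

View $\mu$ as the involution of $\Pi\times Q$ that exchanges matched ports. Then $\Lambda(\mu)$ is the graded permutation of the factors of $H^{\otimes\Pi}$ that exchanges partners. For homogeneous $e_i\in\End(H)$,
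\[
\str\Bigl(\Lambda(\mu)\circ\bigotimes_{i\in\Pi}e_i\Bigr)=\varepsilon_\mu\prod_{\{i<j\}\in\mu}\str(e_ie_j).
\]
For two factors, this is checked on matrix units. In general, conjugate by the graded permutation that makes partners adjacent. This preserves the supertrace and produces the sign $\varepsilon_\mu$. Then use that the supertrace is multiplicative on tensor products.

By linearity, $\mu$ contributes $\str\Lambda(\mu\circ\rho)$. The map $\mu\circ\rho$ sends each signal to the next one. By Lemma~\ref{lem:det}, the contribution is $1$ for a solution and $0$ otherwise.\qed
\end{proof}

Let $u$ be the sum of the $v_t$ over the roots, and $v$ their sum over the other tiles. Define the formal power series
\[
A(z)=\sum_{n\geq0}E(uv^n)\frac{z^n}{n!}.
\]
By Lemma~\ref{lem:count}, $E(uv^n)$ is a sum of non-negative integers. It is non-zero exactly when there is a solution with $n$ non-root copies.

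The next proof uses the dimension count of Lipshitz \cite{Lip88} and Zeilberger \cite{Zei90}, and ends with a device due to Wegschaider \cite{Weg97}.

\begin{lemma}\label{lem:ode}
One can compute a non-zero operator $L=\sum_{a,b}c_{ab}\,z^a\partial_z^{\,b}$ with integer coefficients such that $LA=0$.
\end{lemma}

\begin{proof}
We first remove the odd variables. Write $v=v_0+v_1$, where $v_0\in\Rat[x_1,\dots,x_N]$ and every term of $v_1$ contains some $\xi_i$. Then $v_1^{N+1}=0$. By orthogonality, $E(fg)=E(f)E(g)$ if $f$ involves only the $x_i$ and $g$ only the $\xi_i$. Applying $E$ to the odd variables of $u\sum_{j\leq N}z^jv_1^j/j!$ thus gives a polynomial $p(x,z)$ with
\[
A=E(G),\qquad G=p\,e^{zv_0}\in\Rat[x_1,\dots,x_N][[z]],
\]
where $E$ acts on each coefficient of $z$. If tiles have at most $d$ ports, the total degree of $p$ is at most $\delta=(N+1)(d+1)$.

Write $\partial_i$ for the derivative by $x_i$. By \eqref{eq:wick}, $E(x_if)=\sum_j\langle x_i,x_j\rangle E(\partial_jf)$. The form is non-degenerate, so there are linear forms $y_i$ with $E(y_if)=E(\partial_if)$. Put $\nabla_i=\partial_i-y_i$. Then $E(\nabla_i(fg))=0$, that is,
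\begin{equation}\label{eq:parts}
E(f\,\nabla_ig)=-E((\partial_if)\,g).
\end{equation}

For a multi-index $\gamma$, let $\nabla^\gamma=\nabla_1^{\gamma_1}\cdots\nabla_N^{\gamma_N}$. Consider the $\binom{s+N+2}{N+2}$ series $\nabla^\gamma z^a\partial_z^{\,b}G$ with $a+b+|\gamma|\leq s$. Each is $e^{zv_0}$ times a polynomial in $N+1$ variables of degree at most $\delta(s+1)$. These polynomials lie in a space of dimension
\[
\binom{\delta(s+1)+N+1}{N+1}\leq(\delta+1)^{N+1}\binom{s+N+1}{N+1}.
\]
For $s=(N+2)(\delta+1)^{N+1}$, this is less than the number of series. Solving a linear system therefore yields a relation
\[
\sum_\gamma\nabla^\gamma L_\gamma G=0,
\]
where the $L_\gamma$ are operators in $z,\partial_z$ with integer coefficients, not all zero.

Choose $\eta$ with $L_\eta\neq0$ and $|\eta|$ least. Multiply the relation by $x^\eta$ and apply $E$. For every other $\gamma$ in the sum, $\partial^\gamma x^\eta=0$. Hence \eqref{eq:parts} leaves only $\pm\eta!\,L_\eta A=0$, and we take $L=L_\eta$.\qed
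\end{proof}

\begin{theorem}[Finite solutions]\label{thm:fin}
It is decidable whether a wiring system has a finite solution.
\end{theorem}

\begin{proof}
Let $j$ be the least value of $a-b$ with $c_{ab}\neq0$, and put
\[
\chi(n)=\sum_{a-b=j}c_{ab}\,n(n-1)\cdots(n-b+1).
\]
The non-zero summands have different degrees, so $\chi$ is not the zero polynomial. We have $Lz^n=\chi(n)z^{n+j}+{}$higher terms. If $A\neq0$ and $z^n$ is its lowest term, then $LA=0$ forces $\chi(n)=0$. So the number of non-root copies in a smallest finite solution is a zero of $\chi$. It suffices to inspect the finitely many assemblies of these sizes.\qed
\end{proof}

\subsection{Arbitrary solutions}\label{sec:inf}

We show that a solution exists exactly when there is a finite assembly, called a seed, that can be completed by repeatedly attaching a few kinds of pieces. Theorem~\ref{thm:fin} will then decide whether a seed exists.

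\subsubsection{Annotations.}
We first summarize backtracking, as one does for two-way automata \cite{Var98}. An \emph{annotation} is a partial map $\ret$ on $Q$ with an equivalence relation on the lanes outside its domain. Lanes in the domain are \emph{returning}, the others are \emph{through} lanes, and the equivalence classes are \emph{tracks}. We use the same words for signals.

An \emph{annotated colour} is a colour with two annotations, one for entering and one for leaving signals, such that the composite of the two maps $\ret$ has no cycle. Its complement has the complementary colour and exchanges the two annotations.

Suppose that the ports of a tile carry annotated colours. The \emph{local run} of $(p,q)$ applies $\rho_t$. If the result is an exit $(p',q')$ with $p'\neq p$ and $q'$ returning, this exit is a \emph{call}, and the run resumes from $(p',\ret(q'))$. The run ends at any other exit. If $\rho_t$ is undefined, it \emph{halts}. An \emph{annotated tile} must satisfy two conditions.
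\begin{itemize}
\item[(A1)] Every local run is finite. If $(p,q)$ is returning, its run ends with the exit $(p,\ret(q))$. Otherwise the run halts, or it ends with an exit at another port, called the \emph{continuation} of $(p,q)$.
\item[(A2)] Two distinct through lanes entering at the same port are equivalent if and only if both have continuations, and these leave by one port on equivalent lanes.
\end{itemize}

A continuation is on a through lane. By (A2), each track either halts or has a track as its continuation, and distinct tracks entering at one port have distinct continuations. In an assembly, a through signal or track is \emph{settled} if following its continuations leads to a halt. A track that leaves by an open port is not settled.

A signal \emph{depends} on the signals that its calls and its continuation become after crossing an edge. Three facts will be used repeatedly. A dependency path never leaves a tile by the port where it entered. Hence attaching a tree of tiles at an open port creates no dependency cycle. Finally, returning signals depend only on returning signals.

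\begin{lemma}\label{lem:ann}
(1) Every solution can be turned into an assembly of annotated tiles. (2) An assembly without open ports whose tiles satisfy (A1) is a solution if and only if it has no infinite dependency path.
\end{lemma}

\begin{proof}
(1) Lift orbits to the universal cover of the underlying multigraph. Declare a signal returning if its lifted orbit recrosses the edge by which it entered, and let $\ret$ give the lane of the first such crossing. As orbits are finite, the colours are legal and (A1) holds. Declare two through signals at one port equivalent if their sequences of continuations, lifted from the same edge, meet. These sequences are paths without backtracking in a tree, so they can meet only if they use the same edges. This gives (A2).

(2) Call a signal \emph{founded} if no infinite dependency path starts from it. By induction along dependencies, the orbit of a founded signal follows its local run, with each call answered as annotated. So a founded returning signal returns as annotated, and the orbit of a founded through signal ends. If all signals are founded, a returning signal crosses its edge back and forth until it becomes a through signal, because the composite of the maps $\ret$ has no cycle. Hence all orbits end.

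If a signal is not founded, its orbit follows the local run up to the first dependency that is not founded. Repeating this gives an infinite orbit.\qed
\end{proof}

The induction also shows that, in a solution, a dependency path lies on the orbit of its first signal. If that signal is returning, the path lies before the return.

\subsubsection{Seeds.}
Let $I$ be a set of annotated non-root tiles whose colours, the \emph{$I$-colours}, are closed under complement. It stands for the tiles that are used infinitely often.

A \emph{chain} is a non-empty sequence of $I$-tiles, each with distinct entry and exit ports, in which each exit but the last is joined to the next entry. A track or dependency path \emph{traverses} the chain forwards if it enters at the first entry and leaves at the last exit, and backwards in the opposite case.

The \emph{type} of a track is the pair of its set of lanes and the colour of the port that it enters, or would enter next. Consider the graph on the types with $I$-colours that has an arc $a\to b$ if, in some $I$-tile, a track of type $a$ has a continuation of type $b$. A type is \emph{halting} if a track of this type halts in some $I$-tile. A \emph{class} is a strongly connected component with no outgoing arc and no halting type.

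Every type can reach a halting type or a class. A track in a class remains in that class while it passes through $I$-tiles. If it is settled, it must therefore enter a tile outside $I$.

A class is \emph{forking} if, in some $I$-tile, two distinct entering tracks of the class have the same continuation. By (A2), they enter at different ports. A class is \emph{conserved} if, in every $I$-tile, each leaving track of the class is the continuation of an entering track of the class.

\begin{definition}
The set $I$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(I1)] Every $I$-colour $c$ has a \emph{plug}. This is a finite tree of $I$-tiles with an open port of colour $\bar c$, such that no dependency path from a returning signal at that port leaves by an open port.
\item[(I2)] Every class has a \emph{valve}. This is a chain that is traversed forwards by a track of the class, backwards by no dependency path, and forwards by no dependency path of returning signals.
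\item[(I3)] Every class is forking or conserved.
\end{itemize}
A \emph{seed} for $I$ is a finite assembly of annotated tiles such that the following hold.
\begin{itemize}
\item[(S1)] There is no dependency cycle.
\item[(S2)] Every open port has an $I$-colour, and every track that enters or leaves a tile outside $I$ is settled.
\item[(S3)] Every class has an \emph{inlet}, that is, an open port with a settled entering track of the class. The inlets of the forking classes can be chosen pairwise distinct.
\end{itemize}
\end{definition}

An \emph{extension} of an assembly adds finitely many $I$-tiles and edges. Extensions preserve (S2).

\begin{lemma}\label{lem:cons}
If a finite assembly satisfies (S2) and has an inlet for a conserved class, then so does every extension.
\end{lemma}

\begin{proof}
Start with the settled track at the old inlet, and walk backwards as long as the current port is joined. The tile behind it is in $I$. Otherwise the track leaving that tile was settled in the old assembly, although its path uses the new edge at the old inlet. So the track has a predecessor in the class. Each track visited is settled and lies one step further from its halt, so the walk does not repeat. It therefore ends at an open port.\qed
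\end{proof}

\begin{lemma}\label{lem:nec}
If $\W$ has a solution, then some admissible set has a seed.
\end{lemma}

\begin{proof}
Annotate the solution, and let $I$ be the set of annotated tiles with infinitely many copies. Call the finitely many other copies \emph{rare}. Let $F$ consist of the edges at rare copies and all edges crossed by orbits of signals on those edges. Then $F$ is finite. Hence each $I$-colour occurs on an edge $e\notin F$, and both ends of $e$ are $I$-tiles.

(I1) A returning signal on such an edge $e$ visits no rare copy before it returns, since otherwise $e\in F$. In the universal cover, take the tile at the required end of $e$ and the tiles visited by the returning signals that enter there, up to their returns. They form a plug.

(I2) Take a track of the class on an edge $e\notin F$. Follow it until it first enters a rare copy, through an edge $e'$. The lifted path is a chain. A dependency path traversing it backwards would give an orbit from $e'$ to $e$. So would a path of returning signals traversing it forwards, because its first signal later returns across $e$. Both contradict $e\notin F$.

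(I3) Suppose that a class is not conserved. Then infinitely many of its tracks leave an $I$-tile without a predecessor in the class. Follow each until it first enters a rare copy. Two of them arrive as the same track. Neither lies on the path of the other, so they merge in an $I$-tile, and the class is forking.

To obtain a seed, let $G$ consist of the rare copies and the ends of the edges in $F$, with all edges between them. It satisfies (S1) and (S2). Follow a track of a class from outside $G$ to its first rare copy. The port where it last enters $G$ is an inlet. So every class has an inlet.

It remains to separate the inlets of the forking classes, of which there are, say, $n$. Each such class has merges in infinitely many copies outside $G$, and infinitely many of these lead to the same inlet. Lift their paths to the part of the universal cover behind that inlet. They form a tree of $I$-tiles with infinitely many branching vertices. This tree has $n$ edges that are pairwise incomparable in the ancestor order, each carrying a track of the class that leads to a settled track at the inlet.

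From these $n$ sets we can pick pairwise incomparable representatives. Indeed, pick an edge of greatest depth overall and discard its set. The edge is comparable with at most one member of each other set. Delete those members and repeat.

Attach to $G$ the lifted tiles between $G$ and the chosen edges. These edges become distinct inlets. Only trees were attached, so (S1) is preserved. The other classes keep an inlet by Lemma~\ref{lem:cons}.\qed
\end{proof}

\begin{lemma}\label{lem:bridge}
Let $I$ be admissible, and let $a,b$ be types in the same class. There is a valve, called a \emph{bridge}, that carries a track from type $a$ to type $b$ and has the following property. Every track that traverses it forwards also traverses every prolongation that this track traverses.
\end{lemma}

\begin{proof}
Among the chains traversed by the entering track of type $a$, take one that the fewest tracks traverse forwards. By minimality, none of them is lost in any prolongation along that track. Since the class is strongly connected, we can prolong the chain through a valve and on to the type $b$. The result contains a valve, so it is a valve.\qed
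\end{proof}

\begin{lemma}\label{lem:suf}
If an admissible set has a seed, then $\W$ has a solution.
\end{lemma}

\begin{proof}
Let $G$ be a seed. We extend it to a seed in which all ports of $G$ are joined, no dependency path from a returning signal of $G$ leaves by an open port, and any one prescribed through signal $\sigma$ of $G$ is settled. Reserve distinct inlets for the forking classes. The other classes have inlets throughout, by Lemma~\ref{lem:cons}.

\emph{Step 1.} At each reserved inlet, attach a bridge that leads into its settled track, and reserve the entry of the bridge instead. Then attach a plug at every unreserved open port. No dependency path from $G$ reaches a reserved port, as it would traverse a bridge backwards. So the first two goals are met.

\emph{Step 2.} If $\sigma$ is not yet settled, its path leaves by an unreserved open port. By attaching a chain there if necessary, lead it to a halt or into a class. In the first case we are done. In the second, attach a further bridge of that class. Let $p$ be its exit, and let $a$ be the type with which $\sigma$ leaves $p$.

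\emph{Step 3.} At each reserved inlet, attach a bridge preceded by a tile in which its class forks. Each forking class now has two inlets of its own. Take an inlet $p'$ of the class of $a$, with a settled track of type $b$. We have $p'\neq p$, because that track reaches a tile outside $I$ and cannot traverse a bridge backwards. For each forking class, reserve one of its two inlets other than $p'$. Join $p$ to $p'$ by a new bridge from $a$ to $b$. This settles $\sigma$.

Only this last operation could create a dependency cycle. Such a cycle traverses the whole new bridge, and its signals are all returning or all through. As the bridge is a valve, they are through signals and run forwards. The settled track at $p'$ passes through $I$-tiles until it enters a tile outside $I$. By Lemma~\ref{lem:bridge}, the cycle follows it into that tile. It is then settled by (S2), a contradiction. So the result is a seed.

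Repeat the construction so that every through signal is eventually prescribed. The union has no open ports and no dependency cycle. Each returning signal has finitely many descendants under dependency, and each through signal is settled. So there is no infinite dependency path, and Lemma~\ref{lem:ann} applies.\qed
\end{proof}

\begin{lemma}\label{lem:seed}
From an admissible set $I$ one can compute a wiring system $\W_I$ that has a finite solution if and only if $I$ has a seed.
\end{lemma}

\begin{proof}
Refine each annotated colour by \emph{marking} some of its entering and leaving tracks. Take all annotated tiles with marks such that continuations of marked tracks are marked, and such that all tracks are marked in tiles outside $I$.

Add \emph{caps}. A cap has a main port, with an $I$-colour and no marked entering track. It sends returning signals back as annotated and stops all others. A cap may also \emph{serve} a set of classes, at most one of them forking, provided that it has a marked leaving track in each. It then has an extra port for each class served. Every root gets one complementary port for each class. Each class has its own pair of colours for this purpose, with no returning lanes, and signals entering these ports stop.

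Given a seed, mark its settled tracks and cap its open ports, serving each class at one chosen inlet. Caps satisfy (A1) and create no dependencies. By Lemma~\ref{lem:ann}(2), the result is a solution.

Conversely, remove the caps and extra ports from a finite solution. The same lemma gives (S1). Marked tracks never enter a cap, so they are settled, and (S2) follows. Each class is served by exactly one cap. The main port of that cap has a marked leaving track, so it is not joined to another cap. This gives (S3).\qed
\end{proof}

\begin{theorem}[Arbitrary solutions]\label{thm:inf}
It is decidable whether a wiring system has a solution.
\end{theorem}

\begin{proof}
There are finitely many sets $I$, and admissibility is decidable. Condition (I3) is read off the tiles.

For (I1), compute the least set of pairs $(c,B)$, where $B$ is a set of returning lanes, that is closed under the following rule. Include $(c,B)$ if some $I$-tile has a port of colour $c$ such that, at each other port, of colour $c'$ say, the set $B'$ of lanes called from $B$ is empty or $(\bar c',B')$ is included. Then (I1) holds exactly when every $I$-colour is included with its full set of entering returning lanes.

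For (I2), only finitely much information about a chain matters: its end colours, and which pairs of lanes are linked by dependency paths in each direction. This information can be updated tile by tile, so a finite search suffices.

The claim now follows from Lemmas~\ref{lem:nec}, \ref{lem:suf} and~\ref{lem:seed} and Theorem~\ref{thm:fin}.\qed
\end{proof}

\subsection{Decidability}

\begin{theorem}[Decidability]\label{thm:main}
Satisfiability and finite satisfiability of \CL-sentences are decidable. So is validity of \CL-sequents, over all structures and over finite structures.
\end{theorem}

\begin{proof}
Compute $\Theta^*$ by Lemma~\ref{lem:nf}, and test the structures with at most $m$ elements directly. Then enumerate the finitely many frames, and apply Proposition~\ref{prop:red} with Theorem~\ref{thm:fin} or Theorem~\ref{thm:inf}.\qed
\end{proof}

In \ZOIQ\ \cite{CEO09}, \emph{simple} roles are safe Boolean combinations of role names and their inverses. Number restrictions, self-loops and role inclusions use simple roles. Existential and universal restrictions may use regular expressions over simple roles and concept tests. Nominals and Boolean operations on concepts are allowed.

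\begin{corollary}\label{cor:zoiq}
Satisfiability and finite satisfiability of \ZOIQ\ knowledge bases are decidable.
\end{corollary}

\begin{proof}
Write universal restrictions as negated existential ones, and introduce a unary predicate for each subconcept. All axioms and constructors are expressible in \Ct, except $\exists R.B$ for a regular expression $R$. For this, take a finite automaton for $R$ and a predicate $P_q$ for each state. Use the rule $P_q(x)\rul B(x)$ for each final state, and $P_q(x)\rul\exists y\,(\varphi(x,y)\land P_{q'}(y))$ for each transition from $q$ to $q'$. Here $\varphi$ expresses the simple role that is read, or is $x=y\land B'(x)$ for a test $B'$. This definition is linear, and the predicate of the initial state denotes $\exists R.B$.\qed
\end{proof}

\begin{corollary}\label{cor:trees}
Finite satisfiability is decidable for \Ct\ with any number of binary predicates that must be child relations of forests or successor relations of linear orders.
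\end{corollary}

\begin{proof}
For each such predicate $R$, state that every element has at most one $R$-predecessor. Define a fresh predicate $P$ by $P(x)\rul\neg\exists y\,R(y,x)$ and $P(x)\rul\exists y\,(R(y,x)\land P(y))$, and require $\forall x\,P(x)$. For a successor relation, also require a single root and at most one child for each element.\qed
\end{proof}

\section{Complexity results}\label{sec:compl}

The proof of Lemma~\ref{lem:ode} is explicit enough to give elementary bounds.

\begin{proposition}\label{prop:size}
Let $w$ bound $|C|$, $4^{|Q|}$, $\log|T|$ and the number of ports of a tile. If the wiring system has a finite solution, it has one with at most $2^{2^{w^{O(1)}}}$ copies.
\end{proposition}

\begin{proof}
The numbers $N$ and $\delta$ are polynomial in $w$. In the basis of matrix units, the form on $U$ is a signed permutation matrix. Each $v_t$ is a sum of at most $2^{|Q|w}$ signed monomials. So $v_0$ and $N!\,p$ have integer coefficients of bit length $w^{O(1)}$.

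Hence $s$, the dimensions of the linear system in Lemma~\ref{lem:ode}, and the bit lengths of its entries are at most $2^{w^{O(1)}}$. By Cramer's rule, $L$ can be chosen with coefficients of such bit length, and the same then holds for $\chi$. A positive integer zero of $\chi$ divides its lowest non-zero coefficient.\qed
\end{proof}

\begin{proposition}
Satisfiability and finite satisfiability for \CL\ are in 3-NEXPTIME and are NEXPTIME-hard. A finitely satisfiable sentence of length $n$ has a model of size triply exponential in a polynomial of $n$.
\end{proposition}

\begin{proof}
(Membership) The number $r$ is polynomial in $n$. The numbers $m,k,d_0$ and the number of labels are at most exponential, and the number of stars is at most doubly exponential. So Proposition~\ref{prop:size} applies to the system of a frame with $w=2^{n^{O(1)}}$. This gives the bound on finite models.

Annotations and marks multiply the number of colours by $2^{r^{O(1)}}$, and there are at most exponentially many classes. So the systems $\W_I$ also have $w=2^{n^{O(1)}}$. A frame and an admissible set can be guessed and checked in doubly exponential time. It remains to guess and check a finite solution of triply exponential size.

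(Hardness) Both problems are already NEXPTIME-hard for \Ct\ \cite{PH05}.\qed
\end{proof}

The translations in Corollaries~\ref{cor:zoiq} and~\ref{cor:trees} are polynomial, so the upper bound applies there too.

\section{Conclusions, related and further work}\label{sec:concl}

We have shown that two-variable logic with counting remains decidable, over finite and over arbitrary structures, when positive linear two-variable definitions of unary predicates are added. This provides a fragment of FO(ID) of the kind sought in \cite{HWD12}. It complements the first-order sequent calculi for FO(ID) of Van den Eede and Denecker \cite{VD26,V26}.

The closest earlier result is due to Charatonik and Witkowski \cite{CW16}. They decide finite satisfiability for \Ct\ with two forests in NEXPTIME, and apply this to monadic Datalog programs with restricted sharing (see also \cite{CW16b}). Their bound is better than ours and their programs may be non-linear, but they do not cover arbitrarily many overlapping definitions or infinite models. Kotek et al.\ \cite{KSVZ15} treat finite models of a description logic with restricted reachability assertions. Le Duc et al.\ \cite{LLC13} present a procedure for $\mathcal{SHOIQ}$ with transitive closure of single roles. On the negative side, two-variable logic is undecidable with general monadic fixpoints, or with transitive closures that can be used as binary relations \cite{GOR99}.

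Several ingredients of our proof come from elsewhere. Messages, tags and stars follow Pratt-Hartmann \cite{PH05}. Cancelling closed loops by pairing commuting with anticommuting variables is an idea from physics \cite{PS80}. The resulting weights are closely related to the mixed partition functions of Regts and Sevenster \cite{RS21}. Determinants have been used for connectivity in parameterized algorithms \cite{BCKN15}, and for model counting with one tree axiom \cite{BK21}. Gessel \cite{Ges90} proved that the generating functions of regular graphs satisfy differential equations. We know of no earlier use of such equations to decide satisfiability with reachability constraints.

The exact complexity of \CL\ remains open. It would also be useful to know whether a sequent calculus with an induction rule proves all valid \CL-sequents.

\begin{thebibliography}{99}
\bibitem{BCKN15} H.~L. Bodlaender, M.~Cygan, S.~Kratsch, and J.~Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. \emph{Inf. Comput.}, 243, 2015.
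\bibitem{BP04} P.~A. Bonatti and A.~Peron. On the undecidability of logics with converse, nominals, recursion and counting. \emph{Artif. Intell.}, 158, 2004.
\bibitem{BK21} T.~van Bremen and O.~Ku\v{z}elka. Lifted inference with tree axioms. In \emph{KR}, 2021.
\bibitem{CEO09} D.~Calvanese, T.~Eiter, and M.~Ortiz. Regular path queries in expressive description logics with nominals. In \emph{IJCAI}, 2009.
\bibitem{CW16} W.~Charatonik and P.~Witkowski. Two-variable logic with counting and trees. \emph{ACM Trans. Comput. Log.}, 17(4), 2016.
\bibitem{CW16b} W.~Charatonik and P.~Witkowski. Bounded model checking of pointer programs revisited. arXiv:1602.09061, 2016.
\bibitem{DT08} M.~Denecker and E.~Ternovska. A logic of nonmonotone inductive definitions. \emph{ACM Trans. Comput. Log.}, 9(2), 2008.
\bibitem{Ges90} I.~M. Gessel. Symmetric functions and P-recursiveness. \emph{J. Combin. Theory Ser. A}, 53, 1990.
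\bibitem{GOR97} E.~Gr\"adel, M.~Otto, and E.~Rosen. Two-variable logic with counting is decidable. In \emph{LICS}, 1997.
\bibitem{GOR99} E.~Gr\"adel, M.~Otto, and E.~Rosen. Undecidability results on two-variable logics. \emph{Arch. Math. Logic}, 38, 1999.
\bibitem{HWD12} P.~Hou, J.~Wittocx, and M.~Denecker. LPC(ID): A sequent calculus proof system for propositional logic extended with inductive definitions. arXiv:1207.2534, 2012.
\bibitem{KSVZ15} T.~Kotek, M.~\v{S}imkus, H.~Veith, and F.~Zuleger. Extending ALCQIO with trees. In \emph{LICS}, 2015.
\bibitem{LLC13} C.~Le Duc, M.~Lamolle, and O.~Cur\'e. A decision procedure for SHOIQ with transitive closure of roles. In \emph{ISWC}, 2013.
\bibitem{Lip88} L.~Lipshitz. The diagonal of a D-finite power series is D-finite. \emph{J. Algebra}, 113, 1988.
\bibitem{PST00} L.~Pacholski, W.~Szwast, and L.~Tendera. Complexity results for first-order two-variable logic with counting. \emph{SIAM J. Comput.}, 29, 2000.
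\bibitem{PS80} G.~Parisi and N.~Sourlas. Self avoiding walk and supersymmetry. \emph{J. Physique Lettres}, 41, 1980.
\bibitem{PH05} I.~Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. \emph{J. Logic Lang. Inf.}, 14, 2005.
\bibitem{PH23} I.~Pratt-Hartmann. \emph{Fragments of First-Order Logic}. Oxford University Press, 2023.
\bibitem{RS21} G.~Regts and B.~Sevenster. Mixed partition functions and exponentially bounded edge-connection rank. \emph{Ann. Inst. Henri Poincar\'e D}, 8, 2021.
\bibitem{V26} R.~Van den Eede. An infinitary and a cyclic sequent calculus for non-monotone inductive definitions. arXiv:2609.26337, 2026.
\bibitem{VD26} R.~Van den Eede and M.~Denecker. A sequent calculus for non-monotone inductive definitions. arXiv:2604.19382, 2026.
\bibitem{Var98} M.~Y. Vardi. Reasoning about the past with two-way automata. In \emph{ICALP}, 1998.
\bibitem{VD09} J.~Vennekens and M.~Denecker. FO(ID) as an extension of DL with rules. In \emph{ESWC}, 2009.
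\bibitem{Weg97} K.~Wegschaider. Computer generated proofs of binomial multi-sum identities. Diploma thesis, Johannes Kepler University Linz, 1997.
\bibitem{Zei90} D.~Zeilberger. A holonomic systems approach to special functions identities. \emph{J. Comput. Appl. Math.}, 32, 1990.
\end{thebibliography}
\end{document}
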